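# Quadratic Maps of a Gaussian Seed Are Predictable at Every Polynomial Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barak, Hopkins, Jain, Kothari and Sahai (Eurocrypt 2019) recover a random vector from a near-linear number of quadratic observations, provided the polynomials are independent draws from a distribution with normalized, pairwise independent coefficients. For Gaussian seeds, we give an attack that needs no assumption on the polynomials beyond polynomial bounds on their number and coefficients.

For every constant $\varepsilon>0$ and every such list of quadratic polynomials in $n$ variables, we find in polynomial time at most $n^{1+\varepsilon}$ of them whose values efficiently determine all the others, to any inverse-polynomial accuracy. If the polynomials are homogeneous and injective on matrices of rank $n^{\varepsilon}$, with any polynomial condition number, we also recover the seed up to sign. Assuming that homogeneous continuous LWE is hard, both attacks extend to discrete Gaussian seeds of polynomial width, and become exact. Under that assumption, the hypothesis of Barak et al. on weak quadratic generators holds for these seeds.

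Our algorithms combine semidefinite programming with the observation that padding an instance with the attacker's own Gaussian seeds makes any predictor smooth.

## 1 Introduction

A quadratic map from $n$ variables to $m\gg n$ outputs has an image of dimension at most $n$, so most of its outputs are redundant. In this work we ask whether the redundancy can always be exploited efficiently.

The question comes from program obfuscation. Ananth, Jain and Sahai [2], Agrawal [1], and Lin and Matt [19] proposed constructions of indistinguishability obfuscation from bilinear maps, LWE, and a weak pseudorandom generator computed by quadratic polynomials over the integers. The generator must have $n^{1+\varepsilon}$ outputs, and these must hide a small additive perturbation.

### 1.1 Quadratic generators and known attacks

Barak, Hopkins, Jain, Kothari and Sahai [4] conjectured that no such generator exists. Their Hypothesis 1 concerns any $m\ge n^{1+\varepsilon}$ quadratic polynomials with polynomially bounded integer coefficients, and any polynomially bounded seed distribution. It asserts that $(q_i(x))_i$ can be distinguished from $(q_i(x)+\delta_i)_i$, where the $\delta_i$ are independent bounded integers that take no value with probability $0.9$ or more.

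Their main result [4, Theorem 2] treats polynomials drawn independently from a *nice* distribution, meaning one whose coefficients are pairwise independent, have variance one, and obey a norm bound. Trace minimization then recovers a random seed from $n(\log n)^{O(1)}$ observations. The seed may be uniform on a box or, as they remark, sub-Gaussian.

The proof in [4] uses Gross's theorem [10] from the theory of low-rank recovery [20]. That theory now covers heavy-tailed measurements [15,13] and gives optimal sample bounds for matrix completion [12,23]. There are also guarantees for fixed sampling patterns with a large spectral gap [5]. These results require a well-conditioned ensemble or a particular form of measurement, and a designer of generators is free to avoid both.

Much less is known for worst-case polynomials. The attack of Barak, Brakerski, Komargodski and Kothari [3] needs a stretch that grows with the number of monomials. Ünal's algebraic attack [22] applies to arbitrary polynomials, but takes time $n^{O(n^{1-\varepsilon})}$. We know of no earlier polynomial-time attack on arbitrary quadratic maps of stretch $n^{1+\varepsilon}$.

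### 1.2 Our Results

Call a list of quadratic polynomials in $n$ variables *$C$-bounded* if it has at most $n^C$ members and its coefficients are real numbers in $[-n^C,n^C]$. Throughout, $\varepsilon\in(0,1]$ and $C\ge1$ are arbitrary constants and $n$ is sufficiently large. Algorithms are randomized, and the exponents of their running times depend on the constants.

**Theorem 1 (Prediction from arbitrary quadratic observations).** *There is a polynomial-time algorithm with the following guarantee. Given a $C$-bounded list $q_1,\dots,q_m$, it selects a set $S\subseteq[m]$ with $|S|\le n^{1+\varepsilon}$. Given then $(q_l(x))_{l\in S}$ for $x\sim N(0,I_n)$, it outputs all of $q_1(x),\dots,q_m(x)$ to within $n^{-C}$, with probability at least $1-n^{-C}$.*

In the sampling model of [4], this removes niceness altogether.

**Corollary 2 (Every distribution).** *Let $\mathcal Q$ be any distribution over quadratic polynomials with coefficients in $[-n^C,n^C]$. Let $m=\lceil n^{1+\varepsilon}\rceil$, and draw $q_0,\dots,q_m\sim\mathcal Q$ and $x\sim N(0,I_n)$ independently. A polynomial-time algorithm, given $q_0,\dots,q_m$ and $q_1(x),\dots,q_m(x)$, outputs $q_0(x)$ to within $n^{-C}$ with probability $1-O(n^{-\varepsilon/2})$. It need not know $\mathcal Q$.*

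Prediction is the right goal at this generality, since the outputs need not determine $x$. For example, they may be the entries of $UU^\top$, where $U$ is the seed arranged as a matrix. A quantitative identifiability condition is enough to recover the seed.

**Theorem 3 (Recovery).** *Let $q_i(x)=x^\top Q_ix$, with $Q_i$ symmetric, be a $C$-bounded list such that*

$$\Big(\sum_i\langle Q_i,\Delta\rangle^2\Big)^{1/2}\ge n^{-C}\|\Delta\|_F\quad\text{for all symmetric }\Delta\text{ of rank at most }n^{\varepsilon}.\tag{1}$$

*A polynomial-time algorithm, given the list and its values at $x\sim N(0,I_n)$, outputs a vector within $n^{-C}$ of $x$ or $-x$, with probability at least $1-n^{-C}$.*

Restricted isometry asks for matching upper and lower bounds in (1). Here they may differ by any polynomial factor. For instance, (1) holds with high probability for $n^{1+2\varepsilon}$ adversarial polynomials whose coefficients are then perturbed by Gaussian noise of inverse-polynomial size.

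For integer seeds, let $\mathcal D_s$ be the discrete Gaussian on $\mathbb Z$, which gives $k$ probability proportional to $e^{-\pi k^2/s^2}$. We use the homogeneous continuous LWE (hCLWE) assumption of Bruna, Regev, Song and Tang [6], stated in Section 7.

**Theorem 4 (Integer seeds).** *Assume hCLWE. Fix a constant $\alpha>0$ and a known width $s\in[n^{\alpha},n^C]$. For polynomials with integer coefficients, Theorems 1 and 3 hold with $x\sim\mathcal D_s^n$, and the values, respectively $\pm x$, are computed exactly.*

**Corollary 5 (No weak quadratic generators with Gaussian seeds).** *Take a $C$-bounded list of $m\ge n^{1+\varepsilon}$ polynomials with integer coefficients. Let $\delta_i$ be independent integers, each taking every value with probability less than $0.9$. Then $(q_i(x))_i$ and $(q_i(x)+\delta_i)_i$ can be distinguished in polynomial time with advantage $1-o(1)$. This holds unconditionally for $x\sim N(0,I_n)$, and under hCLWE for the seeds of Theorem 4.*

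Truncating $\mathcal D_s$ at $s\log n$ changes it negligibly. So, under hCLWE, Hypothesis 1 of [4] holds for these seeds, for every $\varepsilon$ and every family of polynomials.

**On the comparison with nice distributions.** Our gain is in the class of polynomials, and it has a price. We use $n^{1+\varepsilon}$ observations where [4] uses $n(\log n)^{O(1)}$, and our running time is a very large polynomial. Very sparse nice distributions violate (1), so for them we obtain prediction, while recovery still comes from [4].

**On the distribution of $x$.** Theorem 1 extends to any Gaussian with known, polynomially bounded mean and covariance, by an affine change of variables. Our proof does not cover Boolean seeds or seeds uniform on a box. It does not settle Hypothesis 1 for those distributions.

## 2 Our techniques

Write $q_i(x)=\langle Q_i,xx^\top\rangle$. We begin with a trivial predictor and reduce its error by a factor $n^{-\Omega(\varepsilon)}$ in each of a constant number of rounds. A round has two steps.

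*Small gradients give better predictions.* Suppose we know matrices $P_i$ for which the vectors $P_ix$ have norm at most $\theta$, and we know the values $x^\top P_ix$ to within $\theta$. Then $xx^\top$ lies in an explicit spectrahedron of Rademacher complexity $\tilde O(\theta\sqrt{n/M})$ on $M$ samples. Fitting $M=n^{1+\varepsilon}$ further observations therefore predicts most of the values to polynomially better accuracy. No conditioning assumption is needed. The calculation is a variant of the analysis of weighted trace norms under arbitrary sampling [9].

*Predictions give small gradients.* Suppose $f_i$ predicts $q_i(x)$ from the outputs in $S$. The gradient of the error $q_i-f_i((q_l)_{l\in S})$ is $2P_ix$, where

$$P_i=Q_i-\sum_{l\in S}(\partial_lf_i)\,Q_l .$$

The attacker can compute $P_i$, and predicting $x^\top P_ix$ is equivalent to predicting $q_i(x)$. If the error were a low-degree polynomial in $x$, a small error would force a small gradient. But our predictors solve semidefinite programs, and their errors may oscillate rapidly.

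Our main idea is to remove the oscillations by padding. The attacker draws Gaussian vectors $g_2,\dots,g_T$, adds their outputs to the observations, runs a predictor built for $xx^\top+\sum_tg_tg_t^\top$, and averages over the $g_t$. The padded matrix is unchanged when its $T$ factors are rotated into one another. This symmetry forces the averaged error to be essentially a low-degree polynomial in the *unknown* vector $x$, whatever the predictor does. Each round costs a factor $T=(\log n)^{O(1)}$ in the rank.

The Hermite calculation behind this step is akin to the spectral analysis of marginals in Kac's walk [7], and to sampling by subspheres [17]. Repeatedly improving predictions on most entries appears in the matrix completion algorithm of Kelner et al. [16]. The combination of a worst-case design with a random signal was studied for sparse regression by Chandrasekaran, Meka and Stavropoulos [8].

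## 3 Preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and use $\|\cdot\|$ for the Euclidean and operator norms. An event has *overwhelming probability* if it fails with probability $n^{-\omega(1)}$. We describe algorithms over the reals; every numerical step needs only inverse-polynomial accuracy. Set

$$K=2\lceil\ln n\rceil,\qquad T=16(K+1)^3 .$$

We use three standard facts.

1. **Hermite expansions** [14]. A square-integrable function of a standard Gaussian vector decomposes orthogonally as $\psi=\sum_j\psi_j$ by Hermite degree. If $G,G'$ are $\rho$-correlated, then $\mathbb E\,\psi_j(G)\psi_{j'}(G')$ is $\rho^j\|\psi_j\|_2^2$ for $j=j'$ and zero otherwise. The gradients $\nabla\psi_j$ are orthogonal, with $\mathbb E\|\nabla\psi_j\|^2=j\|\psi_j\|_2^2$. A vector-valued polynomial $p$ of degree at most $j$ satisfies $\|p\|_{L^q}\le q^{j/2}\|p\|_{L^2}$ for $q\ge2$.

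2. **Symmetrization and contraction** [18]. Let $\mathcal H$ be a class of functions, $i_1,\dots,i_M$ independent samples from a distribution $\pi$, and $\epsilon_t$ independent uniform signs. Then
$$\mathbb E\sup_{h\in\mathcal H}\Big(\mathbb E_{i\sim\pi}|h(i)|-\frac1M\sum_t|h(i_t)|\Big)\le2\,\mathbb E\sup_{h\in\mathcal H}\frac1M\sum_t\epsilon_th(i_t).$$

3. **Matrix Khintchine** [21]. For symmetric $n\times n$ matrices $A_t$,
$$\mathbb E\Big\|\sum_t\epsilon_tA_t\Big\|\le\sqrt{2\ln(2n)}\,\Big\|\sum_tA_t^2\Big\|^{1/2}.$$

### 3.1 Predictors

Fix symmetric $n\times n$ matrices $Q_1,\dots,Q_m$ with $m\le n^{O(1)}$ and $\|Q_i\|_F\le1$. For $G\in\mathbb R^{n\times r}$ put

$$y_i(G)=\langle Q_i,GG^\top\rangle .$$

These values add when matrices are concatenated: $y([G\mid G'])=y(G)+y(G')$. Unless stated otherwise, $G$ has independent standard Gaussian entries, and $r\le n^2$.

**Definition 1.** An *$(r,\theta)$-predictor reading $S\subseteq[m]$* is a polynomial-time algorithm $F$ of the following form. On input $z\in\mathbb R^S$, it first replaces $z$ by $z+\eta\xi$, where $\xi$ is standard Gaussian and $\eta\ge n^{-O(1)}$ is a parameter. It then computes a vector in $[-2nr,2nr]^m$. For $G\in\mathbb R^{n\times r}$ it must satisfy

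$$\mathbb E\big(F_i(y_S(G))-y_i(G)\big)^2\le\theta^2\quad\text{for every }i\in[m].$$

The expectation is over $G$ and the coins of $F$. Since $|y_i(G)|\le\|G\|_F^2$, the zero function is an $(r,2nr)$-predictor reading nothing.

## 4 Padding with Gaussian Seeds

### 4.1 Marginals of invariant functions

**Lemma 1.** *Let $G_1,\dots,G_T$ be independent standard Gaussian vectors of the same dimension. Let $\varphi(G_1,\dots,G_T)$ satisfy $\mathbb E\varphi^2\le\theta^2$ and be invariant under $G_t\mapsto\sum_{t'}O_{tt'}G_{t'}$ for every orthogonal $T\times T$ matrix $O$. Suppose $\psi(G_1)=\mathbb E[\varphi\mid G_1]$ is continuously differentiable, with a gradient of polynomial growth. Then, with overwhelming probability,*

$$\psi(G_1)^2+\|\nabla\psi(G_1)\|^2\le(K+1)^2\theta^2 .$$

*Proof.* Taking $O=-I$ shows that $\psi$ is even, so only even degrees $j$ occur.

For a unit vector $u\in\mathbb R^T$ let $G_u=\sum_tu_tG_t$. Invariance under a matrix $O$ with first row $u$ gives $\mathbb E[\varphi\,\psi_j(G_u)]=\|\psi_j\|_2^2$. Let $\bar\psi_j$ be the average of $\psi_j(G_u)$ over uniform $u$. The vectors $G_u$ and $G_{u'}$ are $\langle u,u'\rangle$-correlated. Hence the functions $\bar\psi_j$ are orthogonal, and

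$$\mathbb E[\varphi\bar\psi_j]=\|\psi_j\|_2^2,\qquad\|\bar\psi_j\|_2^2=\mu_j\|\psi_j\|_2^2,\qquad\mu_j=\mathbb E\langle u,u'\rangle^j=\prod_{l=0}^{j/2-1}\frac{2l+1}{T+2l}.$$

Bessel's inequality now gives

$$\sum_j\|\psi_j\|_2^2/\mu_j\le\theta^2.\tag{2}$$

The sequence

$$(j+1)\mu_j=\prod_{l=0}^{j/2-1}\frac{2l+3}{T+2l}$$

is nonincreasing. For $j\le K$ each factor is at most $(4(K+1))^{-2}$, so $(j+1)\mu_j\le(4(K+1))^{-j}$. In particular, $(j+1)\mu_j\le K^{-K}$ for $j\ge K$.

Let $\Psi_j=(\psi_j,\nabla\psi_j)$, so that $\|\Psi_j\|_{L^2}^2=(j+1)\|\psi_j\|_2^2$. For $j\le K$, (2) and hypercontractivity give

$$\|\Psi_j\|_{L^K}\le K^{j/2}(4(K+1))^{-j/2}\theta\le2^{-j}\theta .$$

By Markov's inequality, $\|\sum_{j\le K}\Psi_j\|\le K\theta$ except with probability $(2/K)^K$.

Also by (2), $\mathbb E\|\sum_{j>K}\Psi_j\|^2\le K^{-K}\theta^2$. So this part has norm at most $\theta$ except with probability $K^{-K}$. Both failure probabilities are $n^{-\omega(1)}$. ∎

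### 4.2 From predictions to gradients

**Lemma 2.** *Let $F$ be a $(Tr,\theta)$-predictor reading $S$. Let $\zeta\le\theta$, with both between $n^{-O(1)}$ and $n^{O(1)}$, and put $\ell=2(K+1)\theta$. There are a tolerance $\nu\in[n^{-O(1)},\zeta]$ and a polynomial-time algorithm that maps $z\in\mathbb R^S$ to numbers $\hat f_i$ and vectors $a_i\in\mathbb R^S$, for $i\in[m]$, with the following property. Put*

$$P_i=Q_i-\sum_{l\in S}a_{il}Q_l .$$

*With overwhelming probability over $G\in\mathbb R^{n\times r}$, for each $z$ with $\|z-y_S(G)\|_\infty\le\nu$, and with overwhelming probability over the coins, all $i$ satisfy*

$$|\hat f_i-y_i(G)|\le\tfrac23\ell,\qquad\|P_iG\|_F\le\tfrac23\ell,\qquad|\langle a_i,z-y_S(G)\rangle|\le\zeta.\tag{3}$$

*Proof.* Let $G'$ be an $n\times(T-1)r$ Gaussian matrix, and define

$$f_i(z)=\mathbb E\big[F_i(z+y_S(G'))-y_i(G')\big],$$

where the expectation is over $G'$ and the coins of $F$. The predictor is bounded by $B=2nTr$ and begins by adding noise $\eta\xi$. Differentiating the Gaussian density shows that $f_i$ is smooth, with

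$$\nabla f_i(z)=\eta^{-1}\,\mathbb E\big[F_i(z+y_S(G'))\,\xi\big],\qquad\|\nabla f_i\|\le B/\eta,\qquad\|\nabla^2f_i\|\le2B/\eta^2.\tag{4}$$

For $\tilde G\in\mathbb R^{n\times Tr}$ let

$$\varphi_i(\tilde G)=y_i(\tilde G)-\mathbb E_{\rm coins}F_i(y_S(\tilde G)).$$

By Jensen's inequality, $\mathbb E\varphi_i^2\le\theta^2$. The function $\varphi_i$ depends only on $\tilde G\tilde G^\top$, so it has the invariance required by Lemma 1 when $\tilde G$ is cut into $T$ blocks of $r$ columns. By additivity, its conditional expectation given the first block $G$ is

$$\psi_i(G)=y_i(G)-f_i(y_S(G)).$$

The chain rule gives

$$\nabla\psi_i(G)=2\Big(Q_i-\sum_{l\in S}\partial_lf_i(y_S(G))\,Q_l\Big)G .$$

By Lemma 1 and a union bound, with overwhelming probability $|\psi_i(G)|\le\ell/2$ and $\|\nabla\psi_i(G)\|_F\le\ell/2$ for every $i$. We may also assume $\|G\|_F^2\le2nr$.

The algorithm takes $\hat f_i$ and $a_i$ to be empirical estimates of $f_i(z)$ and $\nabla f_i(z)$, using the definition of $f_i$ and the first formula in (4). The sampled quantities have subexponential tails at polynomial scale. So polynomially many calls to $F$ give accuracy $\nu$ in every coordinate, with overwhelming probability.

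By the derivative bounds in (4), these estimates are within $n^{O(1)}\nu$ of $f_i(y_S(G))$ and $\nabla f_i(y_S(G))$, where the exponent does not depend on $\nu$. Moreover $\|a_i\|\le n^{O(1)}$. A sufficiently small inverse polynomial $\nu$ gives (3). ∎

## 5 Predicting Linear Matrix Maps

### 5.1 From gradients to better predictions

The next lemma holds for arbitrary matrices $P_i$, however large or badly conditioned.

**Lemma 3.** *Let $P_1,\dots,P_m$ be symmetric, and let $\mathcal C$ be a set of positive semidefinite matrices $X'$ with $\operatorname{tr}X'\le2nr$ and $\langle P_i^2,X'\rangle\le\ell^2$ for all $i$. Fix $X\in\mathcal C$ and a distribution $\pi$ on $[m]$. For independent $i_1,\dots,i_M\sim\pi$,*

$$\mathbb E\sup_{X'\in\mathcal C}\Big(\mathbb E_{i\sim\pi}|\langle P_i,X'-X\rangle|-\frac1M\sum_t|\langle P_{i_t},X'-X\rangle|\Big)\le8\ell\sqrt{\frac{nr\ln(2n)}M}.$$

*Proof.* Let $Z=\frac1M\sum_t\epsilon_tP_{i_t}$. By Fact 2 and $\mathbb E\langle Z,X\rangle=0$, the left side is at most $2\,\mathbb E\sup_{X'\in\mathcal C}\langle Z,X'\rangle$.

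Condition on the indices, and set

$$\Phi=\frac1M\sum_tP_{i_t}^2,\qquad W=\frac I{2nr}+\frac\Phi{\ell^2}.$$

Every $X'\in\mathcal C$ has $\langle W,X'\rangle\le2$, so $\langle Z,X'\rangle\le2\|W^{-1/2}ZW^{-1/2}\|$. Put $A_t=W^{-1/2}P_{i_t}W^{-1/2}/M$. Since $W^{-1}\preceq2nrI$ and $\Phi\preceq\ell^2W$,

$$\sum_tA_t^2\preceq\frac{2nr}M\,W^{-1/2}\Phi W^{-1/2}\preceq\frac{2nr\ell^2}M\,I .$$

Fact 3 completes the proof. ∎

We combine the two steps as follows, taking $\zeta=\theta/n$, and $\ell,\nu$ from Lemma 2.

**Algorithm 1 (Refinement).**

**Given:** A $(Tr,\theta)$-predictor reading $S$, a list $I$ of $M$ indices, and values $z_l$ for $l\in S\cup I$.

**Operation:**

1. Add independent Gaussian noise of standard deviation $\nu/n$ to the values, and keep calling them $z_l$.
2. Apply Lemma 2 to $z_S$, obtaining $\hat f_i,a_i,P_i$. Define $u_i(X')=\langle P_i,X'\rangle+\langle a_i,z_S\rangle$.
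3. Minimize $\frac1M\sum_{i\in I}|u_i(X')-z_i|$, to within $\zeta$, over
$$\mathcal C=\Big\{X'\succeq0:\ \operatorname{tr}X'\le2nr,\ \ \langle P_i^2,X'\rangle\le\ell^2\text{ and }|u_i(X')-\hat f_i|\le\ell\text{ for all }i\Big\}.$$
Call the solution $\hat X$.
4. Output the numbers $u_i(\hat X)$, clipped to $[-2nr,2nr]$. If the optimization fails, output zero.

**Proposition 4.** *Let $\theta$ lie between $n^{-O(1)}$ and $n^{O(1)}$, and let $M=\lceil rn^{1+\varepsilon}\rceil$. From a $(Tr,\theta)$-predictor reading $S$ one can construct an $(r,\theta n^{-\varepsilon/5})$-predictor that reads at most $|S|+M\log_2(2m)$ indices. The construction takes polynomial time and succeeds with overwhelming probability.*

*Proof.* **One batch.** Fix a distribution $\pi$ on $[m]$, draw the members of $I$ independently from $\pi$, and run Algorithm 1 on the values $y(G)$. Let $X=GG^\top$. For the analysis, draw the noise of step 1 on all $m$ coordinates, so that it is independent of $I$.

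With overwhelming probability, the noise is at most $\nu$ in every coordinate, $\operatorname{tr}X\le\frac32nr$, and (3) holds. This event, the functions $u_i$, and the set $\mathcal C$ do not depend on $I$. Condition on $G$, the noise and the coins of step 2, within this event.

By the definition of $P_i$,

$$u_i(X)=y_i(G)+\langle a_i,z_S-y_S(G)\rangle,$$

so $|u_i(X)-y_i(G)|\le\zeta$. Together with (3), this shows that $X\in\mathcal C$, with slack in all the scalar constraints. Thus $\mathcal C$ contains a ball of inverse-polynomial radius, and step 3 succeeds in polynomial time.

The objective at $X$ is at most $2\zeta$, so at $\hat X$ it is at most $3\zeta$. Therefore

$$\frac1M\sum_{i\in I}|u_i(\hat X)-u_i(X)|\le5\zeta .$$

Since $u_i(\hat X)-u_i(X)=\langle P_i,\hat X-X\rangle$, Lemma 3 gives

$$\mathbb E_I\,\mathbb E_{i\sim\pi}|u_i(\hat X)-u_i(X)|\le8\ell\,n^{-\varepsilon/2}\sqrt{\ln(2n)}+5\zeta .$$

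Both $u_i(\hat X)$ and $u_i(X)$ are within $\ell$ of $\hat f_i$, so they differ by at most $2\ell$. Multiplying the last bound by $2\ell$ therefore bounds the mean square of their difference. Clipping can only reduce the error, because $|y_i(G)|\le\operatorname{tr}X$. The excluded event contributes $n^{-\omega(1)}$, by Cauchy–Schwarz.

Let $e_i(I)$ be the mean squared error of output $i$, over $G$ and all coins. Since $\ell=O(\theta\ln n)$, we have shown that

$$\mathbb E_I\,\mathbb E_{i\sim\pi}\,e_i(I)\le\sigma^2,\qquad\text{where }\sigma^2=\theta^2n^{-\varepsilon/2}\ln^3n.\tag{5}$$

**All indices.** Maintain a set of active indices, initially $[m]$, and let $\pi$ be uniform on it. By (5) and Markov's inequality, with probability at least $1/2$ over $I$, at least half of the active indices have $e_i(I)\le4\sigma^2$.

We can estimate every $e_i(I)$ to within $\sigma^2$ by simulating Algorithm 1 on Gaussian matrices of our own. Redraw $I$ until at least half of the active indices have estimates at most $5\sigma^2$. With overwhelming probability, $n$ attempts suffice. Assign these indices to $I$ and deactivate them.

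After at most $\log_2(2m)$ batches no index is active. The new predictor adds the noise of step 1 once, and answers each index using its assigned batch. Every mean squared error is at most $6\sigma^2\le\theta^2n^{-2\varepsilon/5}$. ∎

### 5.2 Iterating the refinement

**Proposition 5.** *For all constants $\varepsilon,C$ and every $r\le n$, one can construct an $(r,n^{-C})$-predictor reading at most $rn^{1+\varepsilon}$ indices. The construction takes polynomial time and succeeds with overwhelming probability.*

*Proof.* Let $h=\lceil10(C+3)/\varepsilon\rceil$. Start with the zero predictor for rank $rT^h$, whose error is at most $n^3$. Apply Proposition 4 a total of $h$ times, with $\varepsilon/2$ in place of $\varepsilon$. The final rank is $r$, and the error is at most $n^{3-h\varepsilon/10}\le n^{-C}$.

The number of indices read is $O(hrT^hn^{1+\varepsilon/2}\log m)\le rn^{1+\varepsilon}$. Each level makes polynomially many calls to the previous one and has an inverse-polynomial noise parameter. Since $h$ is constant, the total time is polynomial. ∎

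*Proof of Theorem 1.* Write $q_i(x)=(1,x)^\top Q_i(1,x)$, and divide by a common polynomial factor so that $\|Q_i\|_F\le1$. Apply Proposition 5 in dimension $n+1$, with $r=1$, with $\varepsilon/2$, and with a large accuracy exponent. By Markov's inequality and a union bound, all predictions at a standard Gaussian vector are within $n^{-C'}$, except with probability $n^{-C'}$, for any constant $C'$ we choose.

To handle the constant coordinate, draw $c$ uniformly from $[1,1+1/n]$. Give the predictor the values $c^2q_l(x)$, which are the values at $c(1,x)$, and divide its answers by $c^2$. The density of $c(1,x)$ relative to the standard Gaussian is

$$n\sqrt{2\pi}\,e^{c^2/2}\,c^{-n}\exp\big((c^2-1)\|x\|^2/2\big).$$

This is $O(n)$ whenever $\|x\|^2\le2n$. The failure probability is therefore $O(n^{1-C'})+e^{-\Omega(n)}$, and a large $C'$ proves the theorem. ∎

*Proof of Corollary 2.* Put $q_0,\dots,q_m$ in random order and apply Theorem 1 with $\varepsilon/2$ and exponent $\max(C,3)$. The position of $q_0$ is uniform and independent of the reordered list. So it belongs to $S$ with probability at most $|S|/(m+1)\le n^{-\varepsilon/2}$. Otherwise, all the values that the predictor reads are available. ∎

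## 6 Inverting Linear Matrix Maps

Write $\mathcal A(\Delta)=(\langle Q_i,\Delta\rangle)_i$. After normalizing so that $\|Q_i\|_F\le1$, condition (1) says that $\|\mathcal A(\Delta)\|\ge\lambda\|\Delta\|_F$ for symmetric $\Delta$ of rank at most $n^\varepsilon$, for a known $\lambda\ge n^{-O(1)}$. We prove recovery for higher rank, as Section 7 will need it.

**Proposition 6.** *Assume (1), let $r\le2n^{\varepsilon/4}$, and fix a constant $C'$. There are an inverse polynomial $\nu$ and a polynomial-time algorithm that, given $z$ with $\|z-y(G)\|_\infty\le\nu$, outputs $GG^\top$ to within $n^{-C'}$ in Frobenius norm, with overwhelming probability.*

*Proof.* Let $k=\lfloor n^\varepsilon/2\rfloor$. Proposition 5 gives a $(Tr,\theta)$-predictor reading a set $S$ with

$$|S|\le Trn^{1+\varepsilon/2}<nk/2,$$

where $\theta$ is as small an inverse polynomial as we wish. Apply Lemma 2 with $\zeta=\theta$. Let $\Gamma=\sum_iP_i^2$, and let $V$ be the span of its eigenvectors with eigenvalue at most $\tau^2=\lambda^2/(16k)$.

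**The subspace is small.** Suppose $\dim V\ge k$, and let $\Pi$ project onto a $k$-dimensional subspace of $V$. The symmetric matrices $\Delta$ with $(I-\Pi)\Delta(I-\Pi)=0$ have rank at most $2k$. They form a space of dimension $nk-\binom k2>|S|$. Hence one of them, with $\|\Delta\|_F=1$, satisfies $\langle Q_l,\Delta\rangle=0$ for all $l\in S$.

For this matrix, $\langle Q_i,\Delta\rangle=\langle P_i,\Delta\rangle$ for every $i$. Writing $\Delta=\Pi\Delta+(I-\Pi)\Delta\Pi$ gives $|\langle P_i,\Delta\rangle|\le2\|P_i\Pi\|_F$. Therefore

$$\|\mathcal A(\Delta)\|^2\le4\operatorname{tr}(\Pi\Gamma)\le4k\tau^2<\lambda^2 ,$$

contradicting (1). Thus $\dim V<k$.

**The subspace nearly contains the seed.** Let $\Pi_V$ project onto $V$. By (3),

$$\|(I-\Pi_V)G\|_F^2\le\langle\Gamma,GG^\top\rangle/\tau^2\le m\ell^2/\tau^2 .$$

Let $\hat X$ minimize $\|\mathcal A(X')-z\|$ over symmetric matrices $X'$ supported on $V$. Comparing it with $\Pi_VGG^\top\Pi_V$ gives

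$$\|\mathcal A(\hat X-GG^\top)\|\le\sqrt m\,\|\Pi_VGG^\top\Pi_V-GG^\top\|_F+2\sqrt m\,\nu\le n^{O(1)}\theta,$$

where the exponent does not depend on $\theta$. The difference $\hat X-GG^\top$ has rank at most $k+r\le2k$. So (1) gives $\|\hat X-GG^\top\|_F\le n^{O(1)}\theta$, and it remains to take $\theta$ small. ∎

*Proof of Theorem 3.* Take $r=1$. Since $\|x\|\ge1$ with overwhelming probability, the top eigenpair of $\hat X$ determines $\pm x$ to the required accuracy. ∎

**Distributions that satisfy (1).** Suppose $\mathcal Q$ has polynomially bounded coefficients and, for some constant $p>0$,

$$\Pr_{Q\sim\mathcal Q}\big[|\langle Q,\Delta\rangle|\ge n^{-C}\big]\ge p$$

for every symmetric $\Delta$ of unit Frobenius norm. Draw $m=\lceil n^{1+2\varepsilon}\rceil$ samples. For a fixed $\Delta$, all of them miss this event with probability at most $e^{-pm}$. The unit-norm matrices of rank at most $n^\varepsilon$ have a net of any inverse-polynomial radius with $\exp(O(n^{1+\varepsilon}\log n))$ elements. A union bound gives (1), with a larger constant $C$. The same argument applies to any fixed bounded list whose coefficients receive independent Gaussian perturbations of inverse-polynomial size.

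## 7 Integer Seeds

For $0<\beta<1$ and $s>1$, let $a=\sqrt{2\pi(s^2-\beta^2)}/s^2$. For a unit vector $w\in\mathbb R^d$, let $H_{w,s,\beta}$ be the following distribution on $\mathbb R^d$. Orthogonally to $w$ it is standard Gaussian. Its component along $w$ is independent of the rest and equals

$$ak+(\beta/s)g,\qquad k\sim\mathcal D_s,\quad g\sim N(0,1).$$

Up to scaling, this is the homogeneous CLWE distribution of [6] with $\gamma=\sqrt{s^2-\beta^2}$.

**Assumption (hCLWE).** *Let $3\sqrt d\le s\le d^{O(1)}$ and $d^{-O(1)}\le\beta<1$, and let $w$ be a uniform unit vector. No circuit of size $d^{O(1)}$ distinguishes $d^{O(1)}$ samples of $H_{w,s,\beta}$ from standard Gaussian samples with inverse-polynomial advantage.*

Bruna et al. [6] give a quantum reduction from worst-case lattice problems to hCLWE. Gupte, Vafa and Vaikuntanathan [11] give a classical reduction from LWE for suitable parameters.

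The point of the next proof is that a discrete Gaussian seed, padded with continuous Gaussian seeds, is an hCLWE instance. An efficient attack cannot behave differently on it.

*Proof of Theorem 4.* First consider homogeneous polynomials. Let $d=\lceil n^{\min(\alpha,\varepsilon/4)}\rceil$ and fix a large constant $C'$. Let $\mathsf A$ be one of two algorithms for rank $d$.

- For prediction, use Proposition 5 with $\varepsilon/2$. It reads at most $dn^{1+\varepsilon/2}\le n^{1+\varepsilon}$ indices.
- For recovery, use Proposition 6, after adding Gaussian noise of standard deviation $\nu/n$ to the input.

In both cases $\mathsf A$ begins by adding Gaussian noise of some inverse-polynomial size $\eta$. We may arrange that, on Gaussian $G\in\mathbb R^{n\times d}$, its answer is accurate to within $n^{-C'}$ except with probability $n^{-C'}$. Now choose an inverse polynomial $\beta$ that is sufficiently small compared with $\eta$ and $n^{-C'}$.

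Given $G$, a polynomial-size circuit can compute $y(G)$, run $\mathsf A$, and check the accuracy of the answer. Since $n=d^{O(1)}$, the assumption implies that $\mathsf A$ fails with probability at most $2n^{-C'}$ when the rows of $G$ are drawn from $H_{w,s,\beta}$.

For such $G$, rotating $w$ to the first coordinate shows that $GG^\top$ is distributed as

$$\tilde x\tilde x^\top+G'G'^\top,\qquad\tilde x=ax+(\beta/s)g .$$

Here $x\sim\mathcal D_s^n$, the vector $g$ and the $n\times(d-1)$ matrix $G'$ are standard Gaussian, and all three are independent.

The attacker draws $G'$ and gives $\mathsf A$ the values $a^2\langle Q_l,xx^\top\rangle+y_l(G')$. With overwhelming probability these differ from $y_l(G)$ by at most $\beta n^{O(1)}$, where the exponent does not depend on $\beta$. After $\mathsf A$ adds its noise, the two inputs are within total variation distance $n^{-C'}$, by our choice of $\beta$.

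The attacker subtracts the contribution of $G'$ from the answer, divides by $a^2$, undoes the normalization of the $Q_i$, and rounds. For large $C'$ this yields all the integers $q_i(x)$, or the integer matrix $xx^\top$, except with probability $O(n^{-C'})$.

For inhomogeneous polynomials, apply the prediction algorithm to their homogenizations on $(x_0,x)\sim\mathcal D_s^{n+1}$. The event $x_0=1$ has probability $\Omega(1/s)$. Conditioning on it multiplies the failure probability by $O(s)$, which a larger $C'$ absorbs. ∎

*Proof of Corollary 5.* Apply Theorem 1 or Theorem 4 with $\varepsilon/2$. Predict the outputs outside $S$ from those in $S$, and accept if every prediction is within $1/3$ of the given value. Unperturbed outputs are accepted with probability $1-o(1)$.

For perturbed outputs, condition on $x$, the coins, and $(\delta_l)_{l\in S}$. This fixes the predictions. For each $i\notin S$, at most one integer value of $\delta_i$ passes the test. The acceptance probability is therefore at most $0.9^{\,m-|S|}=o(1)$. ∎
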